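# Sharp Separation Thresholds for the Oracle Property in Individualized Fusion Learning With Many Normal Studies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Individualized fusion learning improves inference for a target study by pooling it with its clique, the unknown set of studies that share its parameter. For a fixed number $K$ of well-separated studies, it is known to match an oracle that is told the clique. This article determines how much separation is needed when $K\to\infty$, for independent normal estimates of fixed dimension with known, comparable covariance matrices. Let the clique have $K^\beta$ members, and let all other parameters lie at least $d\sqrt{\log K}$ standard errors from the target. We construct a procedure that uses neither $\beta$ nor $d$ and whose confidence distribution merges with that of the oracle once $d$ exceeds a constant $d_*(\beta)$ by a prescribed margin. This constant is determined by a planar obstacle problem and equals $\sqrt{2(1-\beta)}$ for $\beta\le1/2$. For matching the oracle's mean squared error, the corresponding constant is $\max\{\sqrt{2(1-\beta)},\sqrt{8\beta}\}$. With equal covariances and $\beta>0$, no estimator can lower either constant over the parameter classes we consider. Below $d_*(\beta)$, we obtain the exact exponent of the minimax error over these classes.

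**KEYWORDS:** Confidence distribution; Fusion learning; Individualized inference; Minimax separation; Obstacle problem; Oracle property.

## 1. Introduction

A study with a small sample can gain much from other studies with the same parameter, but it is seldom known which studies those are. Shen, Liu, and Xie (2020) proposed *i*Fusion for this problem. Each study is summarized by a confidence distribution (CD), the studies whose estimates lie near the target's estimate are retained, and their CDs are multiplied. Their main result, Theorem 1, states that the combined estimator has the same limiting law as the oracle estimator, which pools exactly the target's clique. It assumes that the number $K$ of studies is fixed and that the gap between the clique and the other studies, measured in standard errors, diverges. They mention growing $K$ as a possible extension, and their applications have $K$ in the thousands.

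Several later articles address related questions. Cai, Chen, and Xie (2023) study individualized inference in a dense population, and Sun et al. (2026) carry *i*Fusion to extreme value indices. Duan and Wang (2023) give rates for robust and clustered multitask learning. Chakraborty and Maity (2026) bound the cost of adapting to unknown biases and propose a test-based screen for separated sources.

The closest oracle results with many studies proceed by recovering the clique exactly. Chen and Mukherjee (2026) do so for semiparametric clustered tasks, and list a finer analysis of the separation as an open direction. Chen et al. (2026) do so for one target, with sub-Gaussian errors and arbitrary sample sizes. With equal sample sizes, their condition (3.16) requires a gap of more than $\sqrt{8\log K}$ standard errors. At the other extreme, when there is no gap, the problem resembles estimation of a null location among many shifted means, where rates can be logarithmic (Carpentier et al. 2021; Kotekal and Gao 2024).

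This article locates the point at which the oracle property becomes attainable. We work with independent normal estimates of fixed dimension whose covariance matrices are known and comparable. Write the clique size as $M=K^\beta$ and the gap as $d\sqrt{\log K}$ standard errors. There are two thresholds.

1. The oracle's CD and limiting law are attainable for $d>d_*(\beta)$, where $d_*$ is defined in Section 2.2. For $M\le\sqrt K$, the critical gap is $\sqrt{2\log(K/M)}$.
2. The oracle's actual mean squared error (MSE) is attainable for $d>d_\dagger(\beta)$, where
$$d_\dagger(\beta)=\max\{\sqrt{2(1-\beta)},\sqrt{8\beta}\}.$$

A single procedure attains both, to within any prescribed margin, without knowing $M$ or the gap. Neither can be lowered for the equal-covariance classes of Section 4, which have $\beta>0$. We know of no earlier determination of these constants. Table 1 compares them with the requirements of screening and of exact recovery.

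**Table 1.** Gap divided by $\sqrt{\log K}$.

| | $\beta=1/5$ | $\beta=1/2$ | $\beta\to1$ |
|---|---|---|---|
| Threshold for the oracle CD, $d_*$ | 1.26 | 1 | between 0.5 and 0.71 |
| Threshold for the oracle MSE, $d_\dagger$ | 1.26 | 2 | 2.83 |
| Necessary for the original screen to reach the oracle rate (Proposition 1) | 1.79 | 1.93 | 2 |
| Exact support recovery with known centers (Butucea et al. 2018) | 2.05 | 2.41 | 2.83 |

The gain comes from canceling the contribution of irrelevant studies in expectation, without identifying them. Several tools are borrowed. Unbiased estimation of an entire function of a normal mean goes back to Stefanski (1989), and its variance is given by the isometry of Bargmann (1961). Our lower bound follows the duality between linear estimators and two-point priors in Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019); the latter also use complex analysis to evaluate it. The passage between subharmonic envelopes and holomorphic functions is familiar from weighted potential theory (Berman 2009; Hedenmalm and Makarov 2013).

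Section 2 describes the setting and the procedure. Section 3 establishes the oracle property, Section 4 gives the matching lower bounds, and Section 5 discusses scope. Proofs are in Appendix A.

## 2. Methodology

### 2.1. Individual CDs and the Oracle

Study $k$ reports an estimate $X_k$ of $\theta_k\in\mathbb R^p$ and the CD $N(X_k,\Sigma_k)$. Study 1 is the target. Taking the largest standard error as the unit of length, we assume that
$$X_k\sim N(\theta_k,\Sigma_k)\ \text{independently},\qquad \kappa I\preceq\Sigma_k\preceq I,\qquad k=1,\dots,K. \tag{1}$$
The $\Sigma_k$ are known, and $p$ and $\kappa>0$ are fixed. Limits are taken as $K\to\infty$. Put $L=\log K$ and $\ell=L^{1/4}$.

A set $\mathcal C\ni1$ is a *clique with gap* $\Delta$ if
$$|\theta_k-\theta_1|\le L^{1/5}\quad(k\in\mathcal C),\qquad |\theta_k-\theta_1|\ge\Delta\quad(k\notin\mathcal C). \tag{2}$$
The tolerance $L^{1/5}$ accommodates both the near ties and the boundary set of Shen, Liu, and Xie (2020). Parameters outside $\mathcal C$ need not be bounded or form clusters. Let
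$$M=|\mathcal C|,\qquad J=\sum_{k\in\mathcal C}\Sigma_k^{-1},\qquad \hat\theta^{(o)}=J^{-1}\sum_{k\in\mathcal C}\Sigma_k^{-1}X_k .$$
The oracle CD is $N(\hat\theta^{(o)},J^{-1})$, and $MI\preceq J\preceq(M/\kappa)I$.

### 2.2. An Obstacle Problem and the Critical Separation

For $\beta\in[0,1]$ and $d>0$, put
$$A=(1-\beta)/2,\qquad B=1-\beta/2,\qquad S_d=\{t\text{ real}:|t|\ge d\}.$$
Let $\delta_d(z)$ be the distance from $z=x+iy$ to $S_d$, so that $\delta_d(z)^2=|y|^2+(d-|x|)_+^2$. We use the same notation in $\mathbb C$ and in $\mathbb C^p$. A subharmonic function $u$ on $\mathbb C$ is *admissible* for $(\beta,d)$ if
$$u(z)\le|z|^2/2,\qquad u(z)\le\delta_d(z)^2/2-A,\qquad u\le-B\ \text{ on }S_d. \tag{3}$$
Define
$$\Lambda(\beta,d)=-\sup\{u(0):u\text{ admissible}\},\qquad d_*(\beta)=\inf\{d>0:\Lambda(\beta,d)=0\}. \tag{4}$$

To interpret (3), think of $K^{u(z)}$ as the size of the expectation of a score function, continued analytically to the parameter value $\sqrt L\,z$. The first constraint limits the variance contributed by the clique. The second and third limit the variance and the bias contributed by the other studies. The factor $K^{-\Lambda}$ is the loss of signal at the target that these constraints force.

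**Lemma 1.**

(i) There is a largest admissible function, and it is even.

(ii) The function $\Lambda$ is finite, nonnegative, continuous, nonincreasing in each argument, and jointly convex in $(\beta,d^2)$.

(iii) Every admissible $u$ satisfies, for $|x|\le s$,
$$u(x+iy)\le\tfrac12(y^2-x^2)+\tfrac12\{s^2+(d-s)_+^2\}-A. \tag{5}$$

**Lemma 2.** The function $d_*$ is continuous and nonincreasing, and $\Lambda(\beta,d_*(\beta))=0$. Moreover,
$$d_*(\beta)=\sqrt{2(1-\beta)}\qquad(0\le\beta\le1/2),$$
$$\max\{\sqrt{2(1-\beta)},\,1-\beta/2\}\le d_*(\beta)\le\sqrt{3/2-\beta}\qquad(1/2\le\beta\le1).$$
If $1\le d^2\le2(1-\beta)$, then $\Lambda(\beta,d)=(1-\beta)/2-d^2/4$.

In particular, the formula for $\beta\le1/2$ does not extend to all $\beta$.

### 2.3. Fusion by Corrected Scores

The next lemma converts a solution of (4) into a map that is almost the identity near the origin and almost zero at distant real points.

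**Lemma 3.** Fix $\beta\in[0,1]$ and $0<d<d'$. Write $\Lambda=\Lambda(\beta,d)$ and $S=\{t\in\mathbb R^p:|t|\ge d'\sqrt L\}$. There are $c\in(0,1/2)$ and entire maps $G=G_K:\mathbb C^p\to\mathbb C^p$, real on $\mathbb R^p$, such that for each multi-index $\alpha$ and all large $K$:

(a) $|\partial^\alpha\{G(w)-w\}|\le K^{\Lambda-c}\exp\{(1/2-c)|w|^2\}$ for all $w$;

(b) $|\partial^\alpha G(w)|\le K^{\Lambda-A-c}\exp\{\operatorname{dist}(w,S)^2/2-c|w|^2\}$ for all $w$;

(c) $|\partial^\alpha G(t)|\le K^{\Lambda-B-c}$ for $t\in S$;

(d) $|\partial^\alpha\{G(w)-w\}|\le K^{-2}$ for $|w|\le c\sqrt L$.

With $Z\sim N(0,I)$, the *corrected score* associated with $G$ is
$$\Psi(\theta)=\sum_{k=1}^K\Sigma_k^{-1}\psi_k(X_k-\theta),\qquad \psi_k(\xi)=\mathbb E\,G(\xi+i\Sigma_k^{1/2}Z). \tag{6}$$
Each $\psi_k$ is real and smooth, and $\mathbb E\psi_k(X_k-\theta)=G(\theta_k-\theta)$. Thus $\Psi$ imitates $J(\hat\theta^{(o)}-\theta)$, the gradient of the oracle's log confidence density.

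Fix a margin $\eta\in(0,1)$ and a grid $0=\beta_0<\dots<\beta_n=1$ with $d_*(\beta_j)-d_*(\beta_{j+1})\le\eta/2$. Let $\Psi_j$ be the corrected score for
$$(\beta,d,d')=\big(\beta_j,\ d_*(\beta_j),\ d_*(\beta_j)+\eta/4\big).$$
The procedure has three steps, with ties resolved by any measurable rule.

1. *Locate the clique.* Let $h=L^{2/9}$ and $N(a,r)=\#\{k:|X_k-a|\le r\}$. Call $a\in\mathbb Z^p$ a *peak* if $N(a,h)\ge L^2$ and $N(a,22h)\le2N(a,h)$. A peak is *eligible* if it lies within $(\sqrt2+\eta/4)\sqrt L$ of $X_1$. Let $\tilde\theta$ be the eligible peak nearest to $X_1$, or $X_1$ if there is none.
2. *Choose the score.* Let $\hat J_j$ be the symmetric part of $-\nabla\Psi_j(\tilde\theta)$. Let $\hat\jmath$ be the largest $j$ with $\operatorname{tr}\hat J_j\ge pK^{\beta_j}/2$, or $0$ if there is none. Put $\hat J=\hat J_{\hat\jmath}$ if this matrix is positive definite, and $\hat J=I$ otherwise.
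3. *Combine.* Let $\hat\theta^{(c)}$ minimize $|\Psi_{\hat\jmath}(\theta)|$ over $|\theta-\tilde\theta|\le\ell$. Report the CD $N(\hat\theta^{(c)},\hat J^{-1})$.

## 3. Theoretical Properties of the Combined CD

Assume (1) and (2) throughout this section, and put $\beta_M=\log M/\log K$. All bounds are uniform over the parameters and covariance matrices satisfying the stated conditions. Lemma 4 compares a corrected score with the oracle score, and Lemma 5 controls the first step of the procedure.

**Lemma 4.** Take $\beta,d,d',\Lambda,c$ and $G$ as in Lemma 3, and suppose that $\Delta\ge d'\sqrt L+3\ell$. Let
$$R(\theta)=\Psi(\theta)-J(\hat\theta^{(o)}-\theta),\qquad T=\sup_{|\theta-\theta_1|\le2\ell}\{|R(\theta)|+\|\nabla R(\theta)\|\}.$$
Then $\mathbb ET^2\le K^{2\Lambda-c}(M+K^\beta)$ for all large $K$.

**Lemma 5.** Let $E$ be the event that both $\tilde\theta$ and $\hat\theta^{(o)}$ lie within $\ell/2$ of $\theta_1$. If $\Delta\ge\{\sqrt{2(1-\beta_M)}+\eta\}\sqrt L$, then $\mathbb P(E^c)\to0$. If $\Delta\ge\{d_\dagger(\beta_M)+\eta\}\sqrt L$, then $\mathbb P(E^c)=O(M^{-1}L^{-3})$.

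**Theorem 1 (Oracle property).** Suppose that (1) and (2) hold with
$$\Delta\ge\{d_*(\beta_M)+\eta\}\sqrt{\log K}.$$
Then, uniformly over $1\le M\le K$:

(i) $J^{1/2}(\hat\theta^{(c)}-\hat\theta^{(o)})\to0$ and $J^{-1}\hat J\to I$ in probability.

(ii) The total variation distance between the combined CD and the oracle CD tends to zero in probability. If also $\max_{k\in\mathcal C}|\theta_k-\theta_1|=o(M^{-1/2})$, then
$$\hat J^{1/2}(\hat\theta^{(c)}-\theta_1)\xrightarrow{d}N(0,I).$$

(iii) If $\Delta\ge\{d_\dagger(\beta_M)+\eta\}\sqrt{\log K}$, then
$$\mathbb E|\hat\theta^{(c)}-\theta_1|^2\big/\,\mathbb E|\hat\theta^{(o)}-\theta_1|^2\to1 .$$

Lemma 2 gives $d_\dagger\ge d_*$, so the condition in (iii) implies the main condition. The near-tie condition in (ii) makes the oracle's own bias negligible.

Shen, Liu, and Xie (2020) compare MSEs through limiting covariance matrices. That comparison is contained in (ii). Part (iii) concerns the actual second moment, which is also affected by the rare event that $X_1$ falls nearer to another group of studies than to its own.

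## 4. Sharpness of the Two Thresholds

In this section $\Sigma_k=I$. Let $m=m_K$ be integers with
$$\log m/\log K\to\beta\in(0,1],\qquad \limsup m/K<1. \tag{7}$$
Let $\Theta(m,d)$ consist of the configurations in which between $m$ and $2m$ of the parameters equal $\theta_1$, and all others are at least $d\sqrt L$ from $\theta_1$. On this class the oracle's error is $K^{-\beta/2+o(1)}$. The infima below range over all estimators, including those that know $m$ and $d$.

**Theorem 2 (Minimax exponent).** Assume (7), fix $d>0$, and put $a=\min\{\Lambda(\beta,d)-\beta/2,\,0\}$. For every $\varepsilon>0$,
$$\inf_{\hat\theta}\sup_{\Theta(m,d)}\mathbb P(|\hat\theta-\theta_1|>K^{a+\varepsilon})\to0,\qquad
\liminf_{K\to\infty}\ \inf_{\hat\theta}\sup_{\Theta(m,d)}\mathbb P(|\hat\theta-\theta_1|>K^{a-\varepsilon})\ge\tfrac12 .$$

For example, if $1\le d^2\le2(1-\beta)$, then $a=\min\{1/2-\beta-d^2/4,\,0\}$. The next corollary shows that the loss below either threshold is polynomial in $K$.

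**Corollary 1.** Assume (7).

(i) If $d<d_*(\beta)$, then for some $c>0$,
$$\liminf_{K\to\infty}\ \inf_{\hat\theta}\sup_{\Theta(m,d)}\mathbb P(\sqrt M\,|\hat\theta-\theta_1|>K^{c})\ge\tfrac12 .$$

(ii) If $m\le K/2$ and $d<d_\dagger(\beta)$, then for some $c>0$ and all large $K$,
$$\inf_{\hat\theta}\sup_{\Theta(m,d)}\frac{\mathbb E|\hat\theta-\theta_1|^2}{\mathbb E|\hat\theta^{(o)}-\theta_1|^2}\ge K^c .$$

The original uniform-kernel screen does not reach $d_*(\beta)$ for any deterministic choice of bandwidth.

**Proposition 1.** Let $p=1$, assume (7), and let $d<\sqrt\beta+\sqrt{2-\beta}$. For any deterministic bandwidths $b=b_K>0$, let $\hat\theta_b$ be the average of the $X_k$ with $|X_k-X_1|\le b$. There is a sequence of configurations in $\Theta(m,d)$ along which $\sqrt M(\hat\theta_b-\theta_1)$ is not bounded in probability.

## 5. Concluding Remarks and Further Discussions

The two thresholds respond differently to the clique size. A larger clique never makes the oracle CD harder to attain, since $d_*$ is nonincreasing. The MSE threshold decreases until $M=K^{1/5}$ and then increases, because a more precise oracle leaves less room for rare large errors.

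The proof of Theorem 1 uses $K$ only as an upper bound on the number of studies. With a fixed number of studies and $\Delta\to\infty$, one may run the procedure with a nominal $K\to\infty$ such that $\log K=o(\Delta^2)$. This recovers the fixed-$K$ oracle property in model (1).

Parts (i) and (ii) of Theorem 1 also persist under a total variation approximation. It suffices that the reported covariance matrices obey the bounds in (1) and that, conditionally on them, the joint law of the estimates is within $o(1)$ of the normal model. We do not claim these thresholds under marginal asymptotic normality or sub-Gaussian tails alone, since the cancellation in (6) uses the error distribution.

Some questions remain. For $\beta>1/2$, the constant $d_*(\beta)$ is characterized exactly by (4), but we have only bounds on its numerical value. We do not decide whether the oracle property holds exactly at either threshold. Finally, the maps $G$ come from an existence theorem and the analysis is asymptotic, so a practical implementation needs further work.

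## Appendix A

Constants $C,c>0$ do not depend on $K$ or on the configuration. We write $\phi$ for the standard normal density. We use the following standard facts (Ransford 1995; Hörmander 1990).

- The upper semicontinuous regularization of the supremum of a family of subharmonic functions, locally uniformly bounded above, is subharmonic. The same holds for plurisubharmonic (psh) functions.
- For a subharmonic function bounded above on a subdomain of a strip, the maximum principle needs no condition at infinity.
- **Hörmander's theorem** (1990, Theorem 4.4.2). If $\varphi$ is psh on $\mathbb C^p$ and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}$.

### A.1. Proof of Lemma 1

(i) Sufficiently negative constants are admissible. Let $u^*$ be the regularized supremum of all admissible functions. It is subharmonic and even, and it satisfies the first two constraints in (3), whose right sides are continuous.

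Fix $t\ge d$. On the unit disk about $t$, slit along $[t,t+1)$, the function $\operatorname{Re}(t-z)^{1/4}$ is harmonic and at least $|z-t|^{1/4}/\sqrt2$. The maximum principle therefore gives $u(z)\le-B+C_t|z-t|^{1/4}$ on the disk, with the same $C_t$ for all admissible $u$. Hence $u^*(t)\le-B$, and $u^*$ is admissible.

(ii) Nonnegativity and monotonicity follow from (3). Allow arbitrary real $A,B$ in (3), and let $F(A,B)$ be the resulting value of $-\sup u(0)$ when $d=1$. It is finite. It is also convex, because convex combinations preserve subharmonicity. Hence $F$ is continuous on $\mathbb R^2$.

The substitution $u(z)\mapsto d^{-2}u(dz)$ gives $\Lambda(\beta,d)=d^2F(A/d^2,B/d^2)$. This perspective function is continuous and jointly convex in $(A,B,d^2)$, and $A,B$ are affine in $\beta$.

(iii) The function $u+(x^2-y^2)/2$ is subharmonic and at most $\{x^2+(d-|x|)_+^2\}/2-A$. Apply the maximum principle on $|x|\le s$. ∎

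### A.2. Proof of Lemma 2

For $r>0$, the function $P=P_r(z)=|\operatorname{Re}\sqrt{r^2-z^2}|$ is continuous and subharmonic. It vanishes on $S_r$ and is harmonic elsewhere. Where $P>0$, separating real and imaginary parts gives
$$y^2=P^2\{1-r^2/(P^2+x^2)\}. \tag{A.1}$$
Consequently $|y|\le P\le\sqrt{r^2+y^2}$, and $P$ is nonincreasing in $|x|$ for fixed $y$.

*Lower bounds.* Taking $s=d/2$ in (5) gives
$$\Lambda(\beta,d)\ge A-d^2/4, \tag{A.2}$$
so $d_*^2\ge2(1-\beta)$.

Next let $d\le1$. On the lines $|y|=1$, an admissible $u$ satisfies
$$u\le1-B+(d^2/4)\mathbb 1\{|x|<d\}.$$
This follows from (5) for $|x|\le d/2$ and from (3) otherwise. On these lines $P=P_d\ge1$. If also $|x|\le d$, then (A.1) gives $P^2-1\ge d^2P^2/(P^2+d^2)$. This first yields $P^2\ge1+d^2/2$, and on reinsertion it yields $P^2\ge1+3d^2/5\ge(1+d^2/4)^2$.

Thus $u\le-B+P_d$ on the boundary of $\{|y|<1\}\setminus S_d$. The maximum principle gives $u(0)\le d-B$, and so $d_*\ge B$.

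*Upper bounds at $\beta=0$ and $\beta=1$.* The function $(y^2-x^2)/2$ is admissible for $(0,\sqrt2)$. For $d=1/\sqrt2$, the function $-1/2+dP_d$ is at most $y^2/2$ and is admissible for $(1,d)$. Both vanish at the origin. Hence $d_*(0)^2\le2$ and $d_*(1)^2\le1/2$.

*Upper bound at $\beta=1/2$.* Here $A=1/4$ and $B=3/4$. Take $d=1$ and
$$H(z)=\frac{\sqrt5}{4}\left|\operatorname{Re}\sqrt{(1-z)(2+z)}\right|=\frac{\sqrt5}{4}P_{3/2}(z+1/2).$$
We claim that
$$2H(z)\le1+\delta_1(z)^2\qquad(x\ge1/2). \tag{A.3}$$
By monotonicity in $x$, it suffices to treat $s=1-x\in[0,1/2]$. For complex $a,b$,
$$2(\operatorname{Re}\sqrt{ab})^2=|ab|+\operatorname{Re}(ab)\le|5a+\bar b|^2/10 .$$
With $r^2=s^2+y^2=\delta_1(z)^2$, this gives
$$4H^2\le(s+\tfrac34)^2+\tfrac94y^2=\tfrac9{16}+\tfrac32s-\tfrac54s^2+\tfrac94r^2 .$$
For fixed $r$, the right side increases in $s\in[0,1/2]$. If $r\le1/2$, it is at most $(r+3/4)^2\le(1+r^2)^2$. If $r\ge1/2$, it is at most $1+9r^2/4\le(1+r^2)^2$. This proves (A.3).

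The function $v_0=H-3/4+(x^2-y^2)/2$ is subharmonic and even in $y$. By (A.3),
$$v_0(x+iy)\le\{x^2+(1-x)_+^2\}/2-1/4\qquad(x\ge1/2). \tag{A.4}$$
Along the real axis, $v_0(1/2)=v_0'(1/2)=0$ and $v_0''(1/2)=1/10$. Define
$$v(x+iy)=\begin{cases}\max_{0\le y'\le|y|}v_0(|x|+iy'),&|x|\ge1/2,\\ 0,&|x|<1/2.\end{cases}$$
Then $v$ is continuous, vanishes on the lines $|x|=1/2$, and is nonnegative near them. It therefore has the local sub-mean property on these lines.

At a point with $x>1/2$ and $y\ge0$, let $y'$ attain the maximum. The subharmonic function $z\mapsto v_0(z-i(y-y'))$ lies below $v$ near that point and equals $v$ there. So the sub-mean property holds there too. By symmetry, $v$ is subharmonic on $\mathbb C$.

Put $u=v+(y^2-x^2)/2$. It satisfies the first two constraints in (3), directly for $|x|\le1/2$ and by (A.4) otherwise. It equals $-3/4$ on $S_1$ and vanishes at the origin. Hence $d_*(1/2)\le1$.

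*Conclusion.* By Lemma 1(ii), $d_*^2$ is convex and nonincreasing, and $\Lambda(\beta,d_*(\beta))=0$. Interpolation between $\beta=0,1/2,1$ gives the stated upper bounds. A convex nonincreasing function on $[0,1]$ is continuous on $(0,1]$, and the explicit formula gives continuity at $0$.

Finally, if $1\le d^2\le2(1-\beta)$, put $\beta'=1-d^2/2\in[\beta,1/2]$, so that $\Lambda(\beta',d)=0$. Subtracting $(\beta'-\beta)/2$ from a function admissible for $(\beta',d)$ makes it admissible for $(\beta,d)$. This gives equality in (A.2). ∎

### A.3. Proof of Lemma 3

Write $\delta=\delta_{d'}$ and $\omega(z)=1+|z|^2$.

*Step 1: passage to $\mathbb C^p$.* Let $u$ be the largest admissible function for $(\beta,d)$. Since $u$ is even, $\zeta\mapsto u(\sqrt\zeta)$ is well defined and subharmonic. Hence $U_0(z)=u\big((\sum_jz_j^2)^{1/2}\big)$ is psh, with $U_0(0)=-\Lambda$.

If $(a+ib)^2=\sum_jz_j^2$, then $a^2+b^2\le|z|^2$ and $a^2-b^2=|x|^2-|y|^2$, so $|a|\le|x|$. By (5) with $s=|x|$, the function $U_0$ satisfies the second constraint of (3) on $\mathbb C^p$. The other two are immediate.

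*Step 2: strict inequalities.* Put $\lambda=d'/d$, $\tau=1-\lambda^{-2}$, and
$$V(z)=U_0(z/\lambda)+\tau(|y|^2-|x|^2)/2 .$$
Then $V\le|z|^2/2$, and
$$V\le\delta^2/2-A-\tfrac\tau2\{(d'-|x|)_+^2+|x|^2\},\qquad V\le-B-\tfrac\tau2|x|^2\ \text{ on }S_{d'} .$$
The expression in braces is at least a positive multiple of $1+|x|^2$. Therefore, for small $\varepsilon>0$, the function $U_1=(1-\varepsilon)V$ has $U_1(0)\ge-\Lambda$ and, for some $c_0>0$,
$$U_1\le(1/2-c_0)|z|^2,\qquad U_1\le\delta^2/2-A-c_0\omega,\qquad U_1\le-B-c_0\omega\ \text{ on }S_{d'} .$$
There is also $r_0>0$ such that $U_1\le-B-c_0\omega/2$ whenever $\delta\le r_0$. For large $|z|$ this follows from the second bound. On a bounded set it follows from the third bound, by upper semicontinuity and compactness.

*Step 3: a weight bounded below on an annulus.* Define
$$U(z)=\sup_{|\zeta|\le r}\{U_1(z-\zeta)+|z|^2/2-|z-\zeta|^2/2\}.$$
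The added term is real affine in $z$, and the supremum over a compact set is upper semicontinuous. Thus $U$ is psh. Taking $\zeta=z$, and separately using the first bound on $U_1$, gives
$$U\ge|z|^2/2-\Lambda\quad(|z|\le r),\qquad U\le|z|^2/2-c_0(|z|-r)_+^2 .$$
The shift changes the other bounds by $O(r)\omega$. Fix $r<\min(r_0/2,d'/3)$ so small that
$$U\le\delta^2/2-A-c_0\omega/4\ \text{ everywhere},\qquad U\le-B-c_0\omega/4\ \text{ where }\delta\le r .$$

Let $\Phi=U+\gamma\log(|z|/r)-r^2/16$, which is psh. Choose $\gamma>0$ so small that $\gamma\log2\le r^2/16$ and, for all $z$,
$$\gamma(|z|-r)_+/r\le\min\{r^2/32+c_0(|z|-r)_+^2/2,\ c_0\omega/8\}.$$
Then $\Phi\ge-\Lambda$ on $r/2\le|z|\le r$. For sufficiently small $c_1>0$ and $\rho\in(0,r/2)$, we also have $\Phi\le Q_i$ on $D_i$, where:

| $i$ | $Q_i$ | $D_i$ |
|---|---|---|
| 1 | $\lvert z\rvert^2/2-c_1\omega$ | $\mathbb C^p$ |
| 2 | $\delta^2/2-A-c_1\omega$ | $\mathbb C^p$ |
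| 3 | $-B-c_1\omega$ | $\{\delta<r\}$ |
| 4 | $-\Lambda-3$ | $\{\lvert z\rvert<\rho\}$ |

The last row uses the logarithmic pole of $\Phi$. None of these choices depends on $K$.

*Step 4: the entire map.* Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ for $|z|\le r/2$ and $0$ for $|z|\ge r$. Apply Hörmander's theorem to each coordinate of $z\,\bar\partial\chi$, with $\varphi=2L\Phi$. Since $\Phi\ge-\Lambda$ on the support of $\bar\partial\chi$, we obtain $v$ such that $g=\chi z-v$ is entire and
$$\int|v|^2K^{-2\Phi}\omega^{-2}\le CK^{2\Lambda}.$$

Put $F_1=F_4=g-z$ and $F_2=F_3=g$. We have $|F_i+v|\le CK^{\Lambda+Q_i}$ on $D_i$, for the following reasons.

- For $i=1$, the left side is $(1-\chi)|z|$, and $Q_1\ge|z|^2/4$ on $|z|\ge r/2$ when $c_1$ is small.
- For $i=2$, it is $\chi|z|$, and $Q_2\ge U\ge-\Lambda$ on $|z|\le r$.
- For $i=3,4$, it vanishes.

Since $\omega^{-p-1}$ is integrable,
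$$\int_{D_i}|F_i|^2K^{-2Q_i}\omega^{-p-1}\le CK^{2\Lambda}.$$
On the ball of radius $L^{-1/2}$ about $z$, the function $Q_i$ varies by $O(L^{-1/2})\omega(z)$. Whenever this ball lies in $D_i$, Cauchy's estimates give
$$|\partial^\alpha F_i(z)|\le K^{\Lambda+Q_i(z)+o(1)\omega(z)},$$
with $o(1)$ uniform in $z$. Hence $G(w)=\sqrt L\,g(w/\sqrt L)$ satisfies (a)–(d) for any positive $c<\min(c_1,\rho,1/2)$. Replacing $G(w)$ by $\{G(w)+\overline{G(\bar w)}\}/2$ preserves the bounds and makes $G$ real on $\mathbb R^p$. ∎

### A.4. Proof of Lemma 4

Let $F$ be entire with $|F(w)|=O(e^{(1/2-c)|w|^2})$, and let $\kappa I\preceq\Sigma\preceq I$. Put $F_\Sigma(\xi)=\mathbb EF(\xi+i\Sigma^{1/2}Z)$. This operation commutes with differentiation and fixes the identity map.

For real $t$, expand $F(t+\Sigma^{1/2}w)=\sum_\alpha a_\alpha w^\alpha$. By Cauchy's estimate, the homogeneous part of degree $j$ is $O(s^{-j}e^{(1/2-c')|w|^2})$ for some $s>1$ and $c'>0$. We may therefore take expectations degree by degree. Since $\mathbb E(\xi+iZ)^\alpha$ is the Hermite polynomial $H_\alpha(\xi)$, we get $F_\Sigma(t+\Sigma^{1/2}\xi)=\sum a_\alpha H_\alpha(\xi)$.

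For $X\sim N(t,\Sigma)$, orthogonality now gives $\mathbb EF_\Sigma(X)=F(t)$ and
$$\mathbb E|F_\Sigma(X)|^2=\sum_\alpha\alpha!\,|a_\alpha|^2=\pi^{-p}\!\int_{\mathbb C^p}|F(t+\Sigma^{1/2}w)|^2e^{-|w|^2}\le(\pi\kappa)^{-p}\!\int_{\mathbb C^p}|F(w)|^2e^{-|w-t|^2}. \tag{A.5}$$

Fix $\theta$ with $|\theta-\theta_1|\le3\ell$, and let $|\alpha|\le p+2$. Then $\partial^\alpha R(\theta)$ is a sum of independent terms, one for each study. Apply (A.5) with $t=\theta_k-\theta$.

For $k\in\mathcal C$, take $F=\partial^\alpha(G-\mathrm{id})$. Here $|t|\le4\ell$, so the term has mean $O(K^{-2})$ by (d). By (a), its second moment is at most
$$CK^{2\Lambda-2c}\int e^{-2c|w|^2+2|t||w|}\le CK^{2\Lambda-2c}e^{|t|^2/c}\le K^{2\Lambda-2c+o(1)}.$$

For $k\notin\mathcal C$, take $F=\partial^\alpha G$. Here $t\in S$. The mean is $O(K^{\Lambda-B-c})$ by (c), and the second moment is $O(K^{2\Lambda-2A-2c})$ by (b).

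Since $2(1-B)=1-2A=\beta$, adding the variances and the squared total mean gives
$$\mathbb E|\partial^\alpha R(\theta)|^2\le K^{2\Lambda-2c+o(1)}(M+K^\beta).$$
Sobolev's inequality on unit balls gives
$$T^2\le C\sum_{|\alpha|\le p+2}\int_{|\theta-\theta_1|\le3\ell}|\partial^\alpha R(\theta)|^2\,d\theta .$$
The domain of integration has volume $K^{o(1)}$, and the lemma follows. ∎

### A.5. Proof of Lemma 5

The oracle has bias at most $L^{1/5}/\kappa$ and covariance at most $I/M$. Hence
$$\mathbb P(|\hat\theta^{(o)}-\theta_1|>\ell/2)\le Ce^{-cM\sqrt L}=O(M^{-1}L^{-3}).$$

*False peaks.* Suppose that $a$ is at least $21h$ from every $\theta_k$. For a given $k$, move the ball of radius $h$ about $a$ toward $\theta_k$ by $0,3h,\dots,21h$. The eight balls are disjoint and lie within $22h$ of $a$. By Anderson's (1955) inequality, the normal probability of a ball does not decrease as its center moves straight toward the mean. Therefore
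$$\mu:=\mathbb EN(a,22h)\ge8\,\mathbb EN(a,h).$$
If $a$ is a peak, then either $N(a,h)\ge\max(L^2,\mu/4)$, or else $\mu>4L^2$ and $N(a,22h)\le\mu/2$. By Chernoff's bounds, each alternative has probability at most $e^{-cL^2}$.

Take a union bound over the $O(L^p)$ lattice points within $L$ of $\theta_1$, and add the event $|X_1-\theta_1|>L/2$. Outside an event of probability $O(K^{-2})$, every eligible peak is within $21h$ of some $\theta_k$. It is then either *near*, meaning within $22h$ of $\theta_1$, or *far*, meaning at least $\Delta-21h$ from $\theta_1$. Note that $22h<\ell/2$ for large $K$.

*The case $M<2L^2$.* Here $\Delta\ge(\sqrt2+\eta-o(1))\sqrt L$. If $|X_1-\theta_1|\le\ell/2$, no far peak is eligible, so $|\tilde\theta-\theta_1|\le\ell/2$. The exceptional probability is $O(e^{-c\sqrt L})=O(M^{-1}L^{-3})$.

*The case $M\ge2L^2$.* Let $a_0$ be a lattice point nearest to $\theta_1$. Each clique estimate falls within $h$ of $a_0$ with probability $1-o(1)$. The expected number of other estimates within $22h$ of $a_0$ is at most $MK^{-\eta^2/2+o(1)}$. Thus, with probability $1-O(e^{-cM})$,
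$$N(a_0,h)\ge3M/4,\qquad N(a_0,22h)\le3M/2,$$
and $a_0$ is a peak. It is eligible, and nearer to $X_1$ than any far peak, provided that
$$|X_1-\theta_1|\le s:=\min\{\Delta/2,\ (\sqrt2+\eta/4)\sqrt L\}-22h .$$
Since $s\to\infty$, the first assertion follows. Under the stronger hypothesis, $s\ge(\sqrt{2\beta_M}+\eta/5)\sqrt L$ for large $K$. Then
$$\mathbb P(|X_1-\theta_1|>s)\le M^{-1}K^{-\eta^2/50+o(1)},$$
which gives the second assertion. ∎

### A.6. Proof of Theorem 1

Let $j_0$ be the largest $j$ with $\beta_j\le\beta_M$. For $j\ge j_0$,
$$d_*(\beta_j)+\eta/4\le d_*(\beta_M)+3\eta/4 .$$
So Lemma 4 applies to $\Psi_j$ with $\Lambda=0$. Writing $T_j$ for the corresponding supremum, we have $\mathbb ET_j^2\le K^{-c}(M+K^{\beta_j})$, with a common $c>0$.

Let $E'$ be the event that $T_j<\max(M,K^{\beta_j})/4$ for every $j\ge j_0$. Markov's inequality gives
$$\mathbb P(E'^c)\le CK^{-c}/M. \tag{A.6}$$
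On $E\cap E'$ we have $\|\hat J_j-J\|\le T_j$ for these $j$. The index $j_0$ passes the test in step 2 of the procedure, because $p^{-1}\operatorname{tr}\hat J_{j_0}\ge3M/4$. An index with $K^{\beta_j}>4M/\kappa$ fails it, because
$$p^{-1}\operatorname{tr}\hat J_j\le M/\kappa+K^{\beta_j}/4<K^{\beta_j}/2 .$$
Hence $\hat\jmath$ belongs to the deterministic set $\{j\ge j_0:K^{\beta_j}\le4M/\kappa\}$. The maximum $T_*$ of $T_j$ over this set satisfies $\mathbb ET_*^2\le CK^{-c}M$.

On $E$, the search ball in step 3 contains $\hat\theta^{(o)}$ and lies within $2\ell$ of $\theta_1$. Therefore, on $E\cap E'$,
$$|J(\hat\theta^{(c)}-\hat\theta^{(o)})|\le|\Psi_{\hat\jmath}(\hat\theta^{(c)})|+T_*\le|\Psi_{\hat\jmath}(\hat\theta^{(o)})|+T_*\le2T_* . \tag{A.7}$$
It follows that
$$M\,\mathbb E\big[|\hat\theta^{(c)}-\hat\theta^{(o)}|^2\,\mathbb 1_{E\cap E'}\big]\le CK^{-c}. \tag{A.8}$$

(i) By Lemmas 2 and 5 and (A.6), $\mathbb P(E\cap E')\to1$. Now use (A.8) and $\|\hat J_{\hat\jmath}-J\|\le T_*$.

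(ii) Transform both CDs by $\theta\mapsto J^{1/2}(\theta-\hat\theta^{(o)})$. The oracle CD becomes $N(0,I)$. By (i), the mean and covariance of the other tend to $0$ and $I$, which gives the total variation statement. Under the near-tie condition, $J^{1/2}(\hat\theta^{(o)}-\theta_1)$ is normal with covariance $I$ and mean $o(1)$. Slutsky's theorem gives the limit law.

(iii) By construction,
$$|\hat\theta^{(c)}-\hat\theta^{(o)}|\le Y:=C\sqrt L+|X_1-\theta_1|+|\hat\theta^{(o)}-\theta_1| .$$
Lemma 5, (A.6), and normal tail bounds give
$$\mathbb E[Y^2\mathbb 1_{(E\cap E')^c}]\le L^2\,\mathbb P\{(E\cap E')^c\}+\mathbb E[Y^2\mathbb 1\{Y>L\}]=o(1/M).$$
With (A.8), this shows that $\mathbb E|\hat\theta^{(c)}-\hat\theta^{(o)}|^2=o(1/M)$. The oracle's MSE is at least $\operatorname{tr}J^{-1}\ge p\kappa/M$, so Minkowski's inequality finishes the proof. ∎

### A.7. Proof of Theorem 2

*Upper bound.* If $a=0$, use $X_1$. Otherwise take $d_0<d'<d$, and form $\Psi$ from Lemma 3 for $(\beta,d_0,d')$. Minimize $|\Psi|$ over the ball of radius $\ell$ about $X_1$. By Lemma 4 and the argument in (A.7), the error is uniformly
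$$O_p\big(K^{\Lambda(\beta,d_0)-\beta/2+o(1)}\big).$$
Choose $d_0$ close to $d$ and use the continuity of $\Lambda$.

*Lower bound.* Place all parameters on the first coordinate axis. The other coordinates are then uninformative, so we may take $p=1$. Write $\Delta=d\sqrt L$ and $\Lambda=\Lambda(\beta,d)$.

Choose a fixed $\gamma\in(1,2)$ such that $\rho=\gamma m/K$ satisfies $\limsup\rho<1$. Let $\nu$ be the probability measure with density $(\Delta+1)/(2t^2)$ on $S'=\{|t|\ge\Delta+1\}$, and put
$$f=\rho\phi+(1-\rho)\,\phi*\nu .$$
For a real, continuous, compactly supported $\psi$, let $G=\phi*\psi$, an entire function, and define the norm
$$\|\psi\|_*=\max\Big\{\sqrt K\,\|\psi\|_{L^2(f)},\ K\sup_{S'}|G|\Big\}.$$

*Step 1.* We show that, uniformly in $\psi$,
$$\|\psi\|_*\le\sqrt{K\rho}\quad\Longrightarrow\quad\sup_{|w|\le2}|G(w)|\le K^{-\Lambda+o(1)}. \tag{A.9}$$
For real $t$ and complex $w$, the Cauchy–Schwarz inequality gives
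$$|G(w)|^2\le e^{|w-t|^2}\int\psi(\xi)^2\phi(\xi-t)\,d\xi .$$
Under the hypothesis of (A.9), the integral is at most $1$ when $t=0$. Since $\int_{-1}^1\phi(\xi-v)\,dv\ge\phi(\xi)$, we have $\phi*\nu\ge\phi(\cdot-t)/(8t^2)$ for $|t|\ge\Delta+2$. For such $t$, the integral is at most $C\rho t^2=K^{-2A+o(1)}t^2$. Also $|G|\le\sqrt{\rho/K}=K^{-B+o(1)}$ on $S'$.

Fix $d'>d$. The subharmonic function $u(z)=L^{-1}\log|G(\sqrt Lz)|$ therefore satisfies
$$u\le|z|^2/2,\qquad u\le\delta_{d'}^2/2-A+o(1)(1+x^2),\qquad u\le-B+o(1)\ \text{ on }S_{d'} .$$
For fixed $\tau\in(0,1)$ and large $K$, the function
$$(1-\tau)u+\tau(y^2-x^2)/2-2\tau$$
is admissible for $(\beta,d')$. It lies below the largest admissible function. By upper semicontinuity, that function is at most $-\Lambda(\beta,d')+\tau$ on $|z|\le2/\sqrt L$ for large $K$. Letting $\tau\downarrow0$ and $d'\downarrow d$ proves (A.9).

*Step 2.* Put $s=3K^{a-\varepsilon}$, which tends to zero. By (A.9), Cauchy's estimate, and homogeneity,
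$$K\rho\,|G(s)-G(0)|\le\epsilon_K\|\psi\|_*,\qquad \epsilon_K=sK^{\beta/2-\Lambda+o(1)}\to0 .$$
The map $\psi\mapsto(\sqrt K\psi,\,KG|_{S'})$ is an isometry into $L^2(f)\times C_0(S')$ with the maximum norm. By the Hahn–Banach and Riesz theorems, there are $q\in L^2(f)$ and a signed measure $\mu$ on $S'$, with $\|q\|_{L^2(f)}+|\mu|(S')\le\epsilon_K$, such that
$$K\rho\{G(s)-G(0)\}=\sqrt K\int\psi qf+K\int G\,d\mu$$
for every $\psi$. Hence
$$\rho\{\phi(\cdot-s)-\phi\}-\phi*\mu=qf/\sqrt K\quad\text{almost everywhere}. \tag{A.10}$$
Integrating (A.10) gives $|\mu(S')|\le\epsilon_K/\sqrt K$.

*Step 3.* The measure $\mu'=\mu-\mu(S')\nu$ has total mass zero. Its positive and negative parts $\mu'_\pm$ have a common mass $r\le\epsilon_K$. With $D_t$ denoting a point mass at $t$, define for large $K$ the probability measures
$$\Pi_0=\rho D_0+\mu'_++(1-\rho-r)\nu,\qquad \Pi_1=\rho D_s+\mu'_-+(1-\rho-r)\nu .$$
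Let $f_i=\phi*\Pi_i$. Then $f_0\ge f/2$ for large $K$, and (A.10) gives
$$f_1-f_0=qf/\sqrt K+\mu(S')\,\phi*\nu .$$
Since $\phi*\nu\le f/(1-\rho)$, we obtain $\int(f_1-f_0)^2/f_0\le C\epsilon_K^2/K$.

Under prior $i\in\{0,1\}$, set $\theta_1=is$ and draw $\theta_2,\dots,\theta_K$ independently from $\Pi_i$. The two joint laws of $X_2,\dots,X_K$ have chi-squared divergence at most $e^{C\epsilon_K^2}-1\to0$. The two laws of $X_1$ also merge, because $s\to0$. Thus the two laws of the full data merge in total variation.

Under either prior, $M=1+\operatorname{Bin}(K-1,\rho)$ lies in $[m,2m]$ with probability tending to one. Every point of $S'$ is at least $\Delta$ from $\theta_1$. So both priors concentrate on $\Theta(m,d)$. Their values of $\theta_1$ differ by $3K^{a-\varepsilon}$, and Le Cam's two-point bound proves the claim. ∎

### A.8. Proof of Corollary 1

(i) If $d<d_*(\beta)$, then $\Lambda(\beta,d)>0$. Since $\beta>0$, this gives $a>-\beta/2$. Apply Theorem 2.

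(ii) If $d<\sqrt{2(1-\beta)}$, use part (i) and Lemma 2. Otherwise $d^2<8\beta$. Put $\Delta=d\sqrt L$. On the first axis, place $m-1$ nontarget parameters at $0$, another $m-1$ at $\Delta$, and the rest at $3\Delta$. Let $\theta_1$ be either $0$ or $\Delta$.

Both configurations belong to $\Theta(m,d)$, have oracle MSE $p/m$, and differ only in the law of $X_1$. Under at least one of them, any estimator has MSE at least
$$(\Delta^2/4)\,\mathbb P\{N(0,1)>\Delta/2\}=K^{-d^2/8+o(1)} .$$
The ratio is at least $K^{\beta-d^2/8+o(1)}$. ∎

### A.9. Proof of Proposition 1

Take $\theta_1=0$ and $M=m$. Condition on $X_1=x\in[2,3]$, a range that has fixed positive probability. If $b\le1$, then $\hat\theta_b\ge1$. We may therefore pass to a subsequence on which $b>1$ and $b/\sqrt L\to\tau\in[0,\infty]$.

For a clique member $k\ne1$, the variable $X_k\mathbb 1\{|X_k-x|\le b\}$ has variance at most $1$ and mean
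$$\phi(x-b)-\phi(x+b)\ge\phi(b+3).$$
The retained clique estimates thus sum to at least $(m-1)\phi(b+3)-O_p(\sqrt m)$.

If $\tau<\sqrt\beta$, place the other parameters so far away that, with probability tending to one, none of their estimates is retained. Since $\sqrt m\,\phi(b+3)\to\infty$, we get $\sqrt m\,\hat\theta_b\to\infty$ in conditional probability.

If $\tau\ge\sqrt\beta$, place the other parameters at $t=\max(d\sqrt L,b)$. Each of their estimates is retained with probability at least
$$\phi(t-b+1)=K^{-(d-\tau)_+^2/2+o(1)} .$$
As $(d-\tau)_+^2<2-\beta$, the number $N'$ retained satisfies $N'/\sqrt m\to\infty$ in probability. The retained values are truncated normal variables with mean at least $b-1\to\infty$ and variance at most $1$. Their sum therefore exceeds $N'$ with probability tending to one. Consequently,
$$\sqrt m\,\hat\theta_b\ge\frac{\sqrt m\,\{N'-O_p(\sqrt m)\}}{m+N'}\to\infty$$
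in conditional probability. ∎
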